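\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Integer-Order R\'enyi Rates Determine the Entropy Rate\\ of Positive Reversible Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R\'enyi entropy rates of a hidden Markov model (HMM) at the orders $2,3,\ldots$ are given by spectral radii of explicit matrices. No such formula is known for the Shannon rate or for non-integer orders. We ask whether the integer orders already determine the others, as the replica trick of statistical physics assumes.

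We consider HMMs with positive transition probabilities, or with a primitive transition matrix and positive emission probabilities. If two such models have the same integer-order rates, and one of them has a reversible hidden chain, then they have the same rate at every order, including the Shannon rate. The other model is arbitrary within the class, and the two sizes are unrelated. Reversibility is automatic for two hidden states. It can be replaced by a gap condition on the most likely periodic outputs. For models of bounded size, finitely many orders suffice. When one periodic output dominates, which holds for almost every positive reversible model, we write every rate as a limit of explicit linear combinations of the integer-order rates.

The main tool is a subexponential bound, in the complex order, on the inverse zeta function of the model. This bound needs neither reversibility nor a gap.
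\end{abstract}

\section{Introduction}

\subsection{R\'enyi Entropy at Integer and Non-Integer Orders}

Let $Z=\{Z_i\}_{i\geq1}$ be a stationary process over a finite alphabet $\cZ$, and let $p(w)$ be the probability of a word $w$. Its R\'enyi entropy rate of order $\alpha\neq 1$ is
\begin{align*}
H_\alpha(Z)=\frac{\log\lambda(\alpha)}{1-\alpha},\qquad
\lambda(\alpha)=\lim_{n\to\infty}\Big(\sum_{w\in\cZ^n}p(w)^\alpha\Big)^{1/n},
\end{align*}
and $H_1(Z)$ denotes the Shannon rate. Integer orders measure how often independent copies of the process collide. Order $1$ governs compression, and order $1/2$ governs the expected cost of guessing~\cite{Ari96}.

For hidden Markov models these orders behave very differently. The Shannon rate has been regarded as a complicated function of the parameters since Blackwell~\cite{Bla57}. For an integer $k\geq2$, on the other hand, Breitner and Skorski~\cite{BS17} obtained $\lambda(k)$ as the spectral radius of a restricted tensor power. Let $P$ be the transition matrix, let $E_a$ be the diagonal matrix of the probabilities of emitting $a\in\cZ$, and put $A_a=PE_a$. For the models studied here their formula can be written as
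\begin{align}\label{eq:tensor}
\lambda(k)=\rho\Big(\sum_{a\in\cZ}A_a^{\otimes k}\Big),\qquad k=2,3,\ldots
\end{align}
The first open problem in~\cite{BS17} concerns non-integer orders. We study whether the numbers~\eqref{eq:tensor} already contain them.

The \emph{replica trick} takes this for granted. At a fixed length $n$ it is justified: the sum $\sum_w p(w)^q$ is holomorphic and bounded for $\re q\geq1$, so by Carlson's theorem it is determined by its integer values. But~\eqref{eq:tensor} keeps only the exponential growth rate of each integer moment, and this limit need not inherit the analytic properties of the sums. Already for a Markov chain $\lambda(q)$ can have branch points. For a general HMM we know of no half-plane to which it extends.

\subsection{Summary of Results and Related Works}

Under a standard positivity assumption, we prove that the rates~\eqref{eq:tensor} determine all other rates whenever the hidden chain is reversible. More generally this holds whenever the most likely periodic outputs are separated from the rest by a gap. Only one of the two models being compared needs this property. We do not settle the case in which neither has a gap.

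The difficulty of continuing from integer orders after a thermodynamic limit is well known in physics. See van Hemmen and Palmer~\cite{vHP79} for spin glasses and~\cite{RVJN26} for R\'enyi entropies of quantum states. Extrapolation from collision entropies to the Shannon entropy of a single distribution is studied in~\cite{Gat26}. For Markov chains all orders have a matrix formula~\cite{RAC01}. For HMMs and matrix products, non-integer orders can be approximated from the parameters by Markov approximations~\cite{WLXH22}, cycle expansions~\cite{All08} or Fredholm determinants~\cite{Mor19}. The last paper also reviews the history of~\eqref{eq:tensor} for general matrices, and bounds non-integer orders by the neighbouring integer ones using convexity. To our knowledge, no earlier work shows that the integer-order rates determine the Shannon rate among HMMs of arbitrary size. Table~\ref{tab:1} gives an overview.

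\begin{table}[h]
\centering\small
\caption{Access to entropy rates of different orders.}\label{tab:1}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
Work & Model & Input & Output\\
\hline
\cite{RAC01} & Markov chain & parameters & all orders, exactly\\
\hline
\cite{BS17} & HMM & parameters & orders $2,3,\ldots$, exactly\\
\hline
\cite{Mor19} & positive matrices & parameters & all orders, approximately\\
\hline
\cite{Mor19} & non-negative matrices & integer orders & one-sided bounds\\
\hline
\textbf{this paper} & regular HMM with a gap & integer orders & all orders, uniquely\\
\hline
\end{tabular}
\end{table}

\subsection{Results and Techniques}

All HMMs below are finite and stationary, and every symbol of $\cZ$ can be emitted by some state. We call an HMM \emph{regular} if all transition probabilities are positive, or if $P$ is primitive and all emission probabilities are positive. The first alternative allows noiseless observations.

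For a word $w=w_1\ldots w_n$ write $A_w=A_{w_1}\cdots A_{w_n}$. The probability of $j$ repetitions of $w$ is of order $\rho(A_w)^j$. Define
\begin{align*}
r=\sup_w\rho(A_w)^{1/|w|},\qquad c(w)=|w|\log r-\log\rho(A_w)\geq0 .
\end{align*}
We call $c(w)$ the \emph{cost} of $w$, and we call $w$ \emph{optimal} if $c(w)=0$.

\begin{definition}[Gap and dominant cycle]
The model has a \emph{gap} if the non-zero costs are bounded away from $0$. It has a \emph{dominant cycle} if, in addition, the optimal words are exactly the powers of the cyclic shifts of one word.
\end{definition}

The second notion is the dominant product of Guglielmi and Protasov~\cite{GP13}, from the theory of the joint spectral radius. The first also allows infinitely many optimal cycles.

\subsubsection{Integer orders determine all orders}

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $Z$ and $Z'$ be regular HMMs, with any numbers of states and symbols, and suppose that $Z$ has a gap. Let $\cK\subseteq\{2,3,\ldots\}$ satisfy $\sum_{k\in\cK}1/k=\infty$. If $H_k(Z)=H_k(Z')$ for all $k\in\cK$, then
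\begin{align*}
H_\alpha(Z)=H_\alpha(Z')\quad\text{for all }\alpha>0 .
\end{align*}
In particular the Shannon rates are equal.
\end{theorem}

For example, $\cK$ can be the set of primes, or the set of all integers above a given bound. The proof is in Section~\ref{sec:unique}.

The next theorem gives two sufficient conditions for a gap. The second refers only to the integer-order rates themselves. We write $H_\infty=\lim_k H_k$, which equals $-\log r$.

\begin{theorem}[Models with a gap]\label{thm:gap}
A regular HMM has a gap in each of the following cases.
\begin{enumerate}
\item[(a)] The hidden chain is reversible. This includes every chain with two states.
\item[(b)] $kH_\infty-(k-1)H_k=O(k^{-\delta})$ as $k\to\infty$ through the integers, for some $\delta>0$.
\end{enumerate}
In case (a), there is a dominant cycle if $\rho(A_aA_b)$ is maximized by only one unordered pair $\{a,b\}$, where $a=b$ is allowed. This holds for almost every reversible model with positive parameters.
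\end{theorem}

The proof is in Section~\ref{sec:gap}.

\subsubsection{An explicit replica formula}

With a dominant cycle the continuation can be written down. For an integer $j\geq3$ let
\begin{align}\label{eq:Phi}
\Phi_j(\xi)=\xi+j\sqrt{\xi}+\tfrac1j\log\big(1+e^{j^2}\xi\big).
\end{align}
This is an increasing bijection of $(0,\infty)$. For $\alpha>0$ put $\xi_\alpha=\Phi_j^{-1}(\alpha)$.

\begin{theorem}[Replica formula]\label{thm:formula}
Let $Z$ be a regular HMM with a dominant cycle. For every sufficiently large $j$ (depending on $Z$) and every $\alpha>0$, including $\alpha=1$,
\begin{align}\label{eq:formula}
H_\alpha(Z)=\lim_{N\to\infty}\sum_{k=2}^N H_k(Z)\cdot
\frac{2\xi_k(1+\xi_\alpha)}{(1+\xi_k)(\xi_\alpha+\xi_k)}
\prod_{\substack{2\leq i\leq N\\ i\neq k}}
\frac{(\xi_\alpha-\xi_i)(\xi_k+\xi_i)}{(\xi_\alpha+\xi_i)(\xi_k-\xi_i)} .
\end{align}
\end{theorem}

\begin{remark}[Dependence on the model]
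After an outer limit $j\to\infty$, the model enters~\eqref{eq:formula} only through the spectral radii~\eqref{eq:tensor}. We make no claim that the formula is numerically efficient.
\end{remark}

The proof is in Section~\ref{sec:formula}.

\subsubsection{Finitely many orders suffice}

\begin{theorem}[Finite determination]\label{thm:finite}
For all $d$ and $s$ there is $N=N(d,s)$ with the following property. Let $Z,Z'$ be regular HMMs with at most $d$ states and at most $s$ symbols, and suppose that $Z$ has a gap. If $H_k(Z)=H_k(Z')$ for $k=2,\ldots,N$, then $H_\alpha(Z)=H_\alpha(Z')$ for all $\alpha>0$.
\end{theorem}

So for regular reversible models of bounded size, the Shannon rate is a function of finitely many of the spectral radii~\eqref{eq:tensor}. The proof, in Section~\ref{sec:finite}, gives no bound on $N$.

\subsubsection{Key lemma: growth of the determinant in the order}

We avoid continuing $\lambda$ itself and work with an equation that it satisfies. For complex $q$ and small $z$ let
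\begin{align}\label{eq:D}
t_n(q)=\sum_{w\in\cZ^n}e^{-qc(w)},\qquad
D(q,z)=\exp\Big(-\sum_{n\geq1}t_n(q)\frac{z^n}{n}\Big).
\end{align}
This is the inverse of Ruelle's zeta function. For real $\sigma$ it has a simple zero at $z(\sigma)=r^\sigma/\lambda(\sigma)$, and $z(\sigma)$ increases to a limit $z_*\leq1$ as $\sigma\to\infty$ (see Section~\ref{sec:prelim}).

\begin{lemma}[Subexponential growth]\label{lem:key}
For every regular HMM there are $\sigma_0\geq1$, $R>z_*$ and $C$ such that $D$ extends holomorphically to $\{\re q>\sigma_0\}\times\{|z|<R\}$ and satisfies there
\begin{align*}
\log|D(q,z)|\leq C|q|^{1/2}.
\end{align*}
\end{lemma}

The extension itself is classical~\cite{Rue78,PP90}. What we need is an exponent below $1$, whatever the number of states. We factor $D$ at regeneration points, in the spirit of~\cite{Lal86}, and bound the Hilbert--Schmidt norm of a matrix power of order $\log|q|$. Naud~\cite{Nau14} used powers of this order in a similar way, to count zeros of Selberg zeta functions near the leading one. The proof is in Section~\ref{sec:key}.

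Theorem~\ref{thm:unique} is then obtained as follows. If $Z$ has a gap, a fixed finite number of zeros of $D(q,\cdot)$ stay near $z_*$ throughout a region $\re q>M|q|^{1/2}$. These zeros may collide and branch. We substitute them into the determinant of $Z'$ and multiply the results. The product is single-valued, grows subexponentially and vanishes at large $k\in\cK$, and the region is wide enough to force it to be zero.

\subsection{Examples and Applications}

\subsubsection{Binary Markov chain with Bernoulli noise}

Let a binary chain change its state with probability $p$, and let each output be flipped with probability $\epsilon$, where $0<p,\epsilon<1$. The model is regular and reversible. So every regular HMM with the same integer-order rates has the same Shannon rate. By symmetry there can be two optimal cycles, but formula~\eqref{eq:formula} still holds when $p,\epsilon\neq\frac12$; see Appendix~\ref{app:bsc}. In the remaining cases the output is uniform.

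\subsubsection{Non-reversible examples}

A fully observed Markov chain with positive transitions has a gap. Indeed, a closed walk splits into simple cycles and its cost is the sum of theirs. Hence a regular HMM that has the integer-order rates of such a chain also has its Shannon rate.

Next, suppose that a regular HMM has a symbol $a$ that is strictly the most likely output in every state. Then $A_b\leq\kappa A_a$ entrywise for some $\kappa<1$ and all $b\neq a$, so $a$ is a dominant cycle. This covers any chain with positive transitions observed through an erasure channel with erasure probability above $\frac12$.

\subsubsection{Random matrix products}

We prove Theorem~\ref{thm:unique} for general families of matrices (Definition~\ref{def:adm}) and all real $\alpha$. The derivative of $\log\lambda$ at $0$ is the top Lyapunov exponent of a uniformly random product. Thus, if two finite families of positive matrices have the same numbers~\eqref{eq:tensor} and one has a gap, their Lyapunov exponents are equal. The proof of Theorem~\ref{thm:gap}(a) gives the gap for every family $\tilde PE_a$ with $\tilde P$ positive and symmetric and $E_a$ diagonal with positive diagonal. The transfer matrices of random-field Ising and Potts chains have this form.

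\subsubsection{Some restrictions are necessary}

Regularity cannot simply be dropped. Toss a fair coin once, and accordingly output i.i.d.\ bits of bias $\frac14$ or i.i.d.\ uniform bits. This is a reversible two-state HMM with $P=I$. At all orders $\alpha>1$ it has the rate of the biased source, but its Shannon rate is the average of the two.

Also, $N(d,s)\geq s$ for $s\geq3$. For distinct positive probabilities $p_1,\ldots,p_s$ and small $t\neq0$, the roots of $\prod_i(x-p_i)+t$ form another distribution. It has the same first $s-1$ power sums and a different $s$-th one.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $s=|\cZ|$, and $\|A\|$ is the sum of the entries of a non-negative matrix or vector. The letter $C$ denotes constants that may change from line to line.

\begin{definition}[Admissible family]\label{def:adm}
A finite family $(A_a)_{a\in\cZ}$ of non-negative square matrices is \emph{admissible} if no $A_a$ has a zero row and, for some $L$, each column of each product of length $L$ is either zero or positive. For real $\alpha$ we put $\lambda(\alpha)=\lim_n(\sum_{|w|=n}\|A_w\|^\alpha)^{1/n}$.
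\end{definition}

The matrices of a regular HMM are admissible. Its stationary distribution $\pi$ is positive and $p(w)=\pi^TA_w\one$, so the two definitions of $\lambda$ agree. Formula~\eqref{eq:tensor} follows from $\sum_{|w|=n}\|A_w\|^k=\|(\sum_aA_a^{\otimes k})^n\|$. Costs, gaps and $D$ make sense for any admissible family, and Sections~\ref{sec:key} and~\ref{sec:unique} use only admissibility.

Let $T$ be the shift on sequences $x=x_0x_1\ldots$ over $\cZ$, and let $S_n\psi=\sum_{i<n}\psi\circ T^i$. The following standard lemma is proved in Appendix~\ref{app:potential}.

\begin{lemma}[Non-positive potential]\label{lem:potential}
For an admissible family there are a function $\psi\leq0$ on sequences, $\theta\in(0,1)$ and constants $C_0,C$ such that:
\begin{enumerate}
\item[(i)] $|\psi(x)-\psi(x')|\leq C_0\theta^m$ if $x$ and $x'$ agree in their first $m$ symbols;
\item[(ii)] $S_n\psi(www\ldots)=-c(w)$ for $|w|=n$;
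\item[(iii)] if $x$ starts with $w$ and $|w|=n$, then $S_n\psi(x)$ and $\log(r^{-n}\|A_w\|)$ both differ from $-c(w)$ by at most $C$.
\end{enumerate}
\end{lemma}

By (ii), $t_n(q)=\sum_{T^nx=x}e^{qS_n\psi(x)}$. We use one classical result about potentials with property (i), see~\cite[Chapter 5]{Rue78} and~\cite[Chapters 4 and 5]{PP90}. There is a positive real-analytic function $\Lambda$ on $\mathbb R$ such that, for each real $\sigma$,
\begin{align}\label{eq:ruelle}
t_n(\sigma)=\Lambda(\sigma)^n\big(1+O(\varrho^n)\big)\quad\text{with some }\varrho=\varrho(\sigma)<1 .
\end{align}
This has the following consequences.

By (iii), $\lambda(\sigma)=r^\sigma\Lambda(\sigma)$. By~\eqref{eq:D} and~\eqref{eq:ruelle}, $D(\sigma,\cdot)$ has a simple zero at $z(\sigma)=1/\Lambda(\sigma)$. Costs are non-negative, so $\Lambda$ is non-increasing. Considering powers of a single word gives $\Lambda(\sigma)\geq\sup_we^{-\sigma c(w)/|w|}=1$ for $\sigma\geq0$. Hence
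\begin{align}\label{eq:limits}
1\leq\Lambda(\sigma)\leq s\quad(\sigma\geq0),\qquad
r=\lim_{\sigma\to\infty}\lambda(\sigma)^{1/\sigma},\qquad
z_*=\lim_{\sigma\to\infty}z(\sigma)\in[1/s,1].
\end{align}
For an HMM, the convex functions $\frac1n\log\sum_wp(w)^\alpha$ converge to the differentiable function $\log\lambda$, so their derivatives converge too. Thus $H_1=-(\log\lambda)'(1)$. Since $\lambda(1)=1$, the map $\alpha\mapsto H_\alpha$ is the restriction of a real-analytic function on $\mathbb R$.

Finally, for $M\geq1$ we use the region
\begin{align*}
U(M)=\{q\in\mathbb C:\ \re q>M|q|^{1/2}\}.
\end{align*}
It meets the real axis in $(M^2,\infty)$. With each of its points it contains the vertical segment from that point to the real axis. In particular it is connected, and $\re q>M^2$ on it.

\section{Main results}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

\paragraph{Constants.}
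Put $\vartheta=\theta^{1/2}$, $y=\theta^{-1/10}$ and $\kappa=\theta^{-1/8}$, so that $1<y<\kappa<1/\vartheta$. Choose $\sigma_0\geq1$ so large that $\Lambda_0=\Lambda(\sigma_0)$ satisfies $\Lambda_0z_*<y$. Let $R=y/\Lambda_0$, which exceeds $z_*$. Choose $\varepsilon>0$ so small that
\begin{align}\label{eq:eps}
y\vartheta(1+\varepsilon)<1,\qquad
y+\sum_{n\geq2}y^n\vartheta^{n-1}\big((1+\varepsilon)^n-1\big)\leq\kappa .
\end{align}
Let $\re q>\sigma_0$ and $|z|\leq R$, and let $m\geq1$ be an integer with
\begin{align}\label{eq:m}
C_0|q|\theta^m\frac{\vartheta}{1-\vartheta}<\varepsilon .
\end{align}
The constants $C$ below do not depend on $q$, $z$ or $m$. By~\eqref{eq:ruelle} we have $t_n(\sigma_0)\leq C\Lambda_0^n$.

\paragraph{Finite-range expansion.}
Let $\psi_i(x)$ be the infimum of $\psi$ over the sequences that start with $x_0\ldots x_i$. These functions increase to $\psi$, and $\psi_i-\psi_{i-1}\leq C_0\theta^i$. Therefore $e^{q\psi}=\sum_{l\geq0}g_l$, where
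\begin{align*}
g_0=e^{q\psi_m},\qquad g_l=e^{q\psi_{m+l}}-e^{q\psi_{m+l-1}}\quad(l\geq1).
\end{align*}
The function $g_l$ depends only on $x_0,\ldots,x_{m+l}$. Put $b_0=1$ and $b_l=C_0|q|\theta^{m+l}$ for $l\geq1$. From $\psi_i\leq\psi\leq0$ and from~\eqref{eq:m} we get
\begin{align}\label{eq:g}
|g_l|\leq b_l\,e^{\sigma_0\psi},\qquad \sum_{l\geq1}b_l\vartheta^{-l}\leq\varepsilon .
\end{align}
Expanding every factor gives the absolutely convergent sum
\begin{align}\label{eq:labels}
t_n(q)=\sum_{T^nx=x}\ \sum_{l_0,\ldots,l_{n-1}\geq0}\ \prod_{i=0}^{n-1}g_{l_i}(T^ix).
\end{align}
Extend the labels $l_i$ periodically to all integers $i$. Call an integer $h$ a \emph{cut} if $i+l_i<h$ for all $i<h$.

If there is no cut, the intervals $(i,i+l_i]$ cover all integers, so $l_0+\cdots+l_{n-1}\geq n$. Let $t_n^*(q)$ be the part of~\eqref{eq:labels} without cuts. By~\eqref{eq:g},
\begin{align*}
|t_n^*(q)|\leq\vartheta^n(1+\varepsilon)^n\,t_n(\sigma_0),
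\end{align*}
and then~\eqref{eq:eps} gives
\begin{align}\label{eq:nocut}
\sum_{n\geq1}|t_n^*(q)|R^n\leq C .
\end{align}

\paragraph{Factorization at the cuts.}
The labels between two consecutive cuts form a \emph{bridge}. This is a sequence $(l_0,\ldots,l_{n-1})$ such that $i+l_i<n$ for all $i$, and each of $1,\ldots,n-1$ lies in some interval $(i,i+l_i]$. Conversely, a periodic concatenation of bridges has cuts exactly at the junctions. The only bridge of length $1$ is $(0)$, and a bridge of length $n$ has $\sum_il_i\geq n-1$. So~\eqref{eq:g} and~\eqref{eq:eps} give
\begin{align}\label{eq:bridges}
\sum_{n\geq1}\ \sum_{\text{bridges of length }n}y^n\prod_ib_{l_i}\leq\kappa .
\end{align}

For a bridge of length $n$, the product $\prod_ig_{l_i}(T^ix)$ depends only on $x_0,\ldots,x_{n+m-1}$. Define a matrix $K=K(q,z)$, indexed by words $u,v\in\cZ^m$, by
\begin{align*}
K_{u,v}=\sum_{n\geq1}z^n\sum_{\text{bridges of length }n}\ \sum_{x}\ \prod_{i=0}^{n-1}g_{l_i}(T^ix),
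\end{align*}
where $x$ runs over the words of length $n+m$ with prefix $u$ and suffix $v$. By~\eqref{eq:g}, \eqref{eq:bridges} and Lemma~\ref{lem:potential}(iii), the series converges absolutely and locally uniformly for $|z|\leq R$ and $q$ as above.

The coefficient of $z^n$ in $\tr K^j$ is the part of~\eqref{eq:labels} that has exactly $j$ cuts per period, one of them at $0$. By rotation invariance, this is $j/n$ times the whole part with $j$ cuts per period. Hence for small $z$
\begin{align}\label{eq:factor}
D(q,z)=\det(I-K)\cdot\exp\Big(-\sum_{n\geq1}t_n^*(q)\frac{z^n}{n}\Big).
\end{align}
The right side is holomorphic for $|z|<R$ and for those $q$ with $\re q>\sigma_0$ that satisfy~\eqref{eq:m}. Letting $m$ grow gives the claimed extension of $D$. By~\eqref{eq:nocut} the second factor is bounded, so it remains to bound the determinant.

\paragraph{The determinant.}
The description of $\tr K^j$, together with $t_n(\sigma_0)\leq C\Lambda_0^n$ and~\eqref{eq:bridges}, gives
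\begin{align}\label{eq:traces}
|\tr K^j|\leq C\kappa^j .
\end{align}
Next consider $K^m$. Its $(u,v)$ entry is a sum over $m$ bridges, of total length $n\geq m$, and over words $x=uwv$ with $|w|=n-m$. By~\eqref{eq:g} and Lemma~\ref{lem:potential}(iii), each term has modulus at most
\begin{align*}
CR^n\,e^{-\sigma_0c(u)}\,e^{-\sigma_0c(w)}\prod_ib_{l_i},
\end{align*}
where the empty word has cost $0$. We sum over $w$, and then over the bridges using~\eqref{eq:bridges}. This gives
\begin{align*}
|(K^m)_{u,v}|\leq C\kappa^m\mu(u),\qquad\text{where }\mu(u)=e^{-\sigma_0c(u)}\Lambda_0^{-m}\text{ and }\sum_u\mu(u)\leq C .
\end{align*}
After conjugation by the diagonal matrix with entries $\sqrt{\mu(u)}$, the entries of $K^m$ are at most $C\kappa^m\sqrt{\mu(u)\mu(v)}$ in modulus. Schur's inequality bounds the sum of the squared moduli of the eigenvalues of a matrix by the same sum for its entries. So the eigenvalues $\nu_i$ of $K$ satisfy
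\begin{align}\label{eq:schur}
\sum_i|\nu_i|^{2m}\leq C\kappa^{2m}.
\end{align}
The dimension $s^m$ of $K$ does not appear in this bound.

For every complex $\nu$ we have
\begin{align*}
\log|1-\nu|+\re\sum_{j=1}^{2m-1}\frac{\nu^j}{j}\leq2m|\nu|^{2m}.
\end{align*}
For $|\nu|\leq1$ this follows from the usual estimate for Weierstrass elementary factors. For $|\nu|\geq1$ it holds term by term. Summing over the eigenvalues and using~\eqref{eq:traces} and~\eqref{eq:schur}, we obtain
\begin{align*}
\log|\det(I-K)|\leq Cm\kappa^{2m}=Cm\,\theta^{-m/4}.
\end{align*}
Take the least $m\geq1$ that satisfies~\eqref{eq:m}. Then $\theta^{-m}\leq C|q|$, so the right side is at most $C|q|^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{sec:unique}

We need two more lemmas. The first is a version of Carlson's theorem for $U(M)$. We extend $\Phi_j$ to $\re\xi>0$ using principal branches.

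\begin{lemma}[Uniqueness on $U(M)$]\label{lem:carlson}
\leavevmode
\begin{enumerate}
\item[(a)] Let $j\geq3$ and $\re\xi>0$. Then $\re\Phi_j(\xi)>0$. If $|\xi|\leq j^{-4}$ then $|\im\Phi_j(\xi)|<3/j$. If $|\xi|>j^{-4}$ then $\re\Phi_j(\xi)>\sqrt{j/8}\,|\Phi_j(\xi)|^{1/2}$.
\item[(b)] Let $\cK$ be as in Theorem~\ref{thm:unique}. Let $G$ be holomorphic on $U(M)$ with $\log|G(q)|\leq C|q|^{1/2}$. If $G(k)=0$ for all large $k\in\cK$, then $G\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All three terms of~\eqref{eq:Phi} have positive real part, and
\begin{align*}
|\im\Phi_j(\xi)|\leq|\xi|+j|\xi|^{1/2}+\frac{\pi}{2j}.
\end{align*}
This is less than $3/j$ if $|\xi|\leq j^{-4}$. Otherwise the third term of~\eqref{eq:Phi} has real part at least $(j^2-4\log j)/j\geq j/2$. Then $\sigma=\re\Phi_j(\xi)$ satisfies $\sigma\geq j|\xi|^{1/2}/\sqrt2+j/2$, and so
\begin{align*}
|\Phi_j(\xi)|\leq\sigma+\frac{2\sigma^2}{j^2}+\sqrt2\,\sigma+1<\frac{8\sigma^2}{j}.
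\end{align*}

(b) Fix $j\geq8M^2$. By (a), $\Phi_j$ maps the half-plane $\re\xi>1$ into $U(M)$. There $|\Phi_j(\xi)|\leq C|\xi|$, so $G(\Phi_j(\xi))e^{-C'\sqrt\xi}$ is bounded for $C'$ large. It vanishes at the real points $\xi_k$ for large $k\in\cK$. These tend to infinity and satisfy $\xi_k<k$, so $\sum1/\xi_k=\infty$. This violates the Blaschke condition~\cite{Gar07}. Hence $G$ vanishes on a real ray, and therefore on $U(M)$.
\end{proof}

\begin{lemma}[Limit of the determinant]\label{lem:limit}
Suppose that the family has a gap, and let $N_n$ be the number of optimal words of length $n$. There are $R_1\in(z_*,R)$ and $M,\gamma>0$ such that $D_\infty(z)=\exp(-\sum_nN_nz^n/n)$ extends holomorphically to $|z|<R_1$, and
\begin{align*}
|D(q,z)-D_\infty(z)|\leq Ce^{-\gamma\re q}\qquad\text{for }q\in U(M),\ |z|<R_1 .
\end{align*}
Moreover $D_\infty(z_*)=0$.
\end{lemma}

\begin{proof}
Let $c_0>0$ be a lower bound for the non-zero costs. For $\re q\geq0$ we have $|t_n(q)|\leq s^n$ and $|t_n(q)-N_n|\leq s^ne^{-c_0\re q}$. With $R_0=1/(2s)$ it follows that
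\begin{align}\label{eq:smalldisc}
|D(q,z)-D_\infty(z)|\leq Ce^{-c_0\re q}\qquad(|z|\leq R_0).
\end{align}
Fix radii $R_0<z_*<R_1<R_2<R$ and take $M^2>\sigma_0$. For $q\in U(M)$ put $\sigma=\re q$ and $F=D(q,\cdot)-D(\sigma+1,\cdot)$. On $|z|=R_0$ we have $|F|\leq Ce^{-c_0\sigma}$ by~\eqref{eq:smalldisc}. On $|z|=R_2$ we have $\log|F|\leq C|q|^{1/2}$ by Lemma~\ref{lem:key}. By Hadamard's three circles theorem there is $\tau>0$, depending only on the radii, with
\begin{align*}
\log|F(z)|\leq-\tau c_0\sigma+C|q|^{1/2}\qquad(|z|\leq R_1).
\end{align*}
Here $C$ does not depend on $M$. So for $M$ large the right side is at most $-\gamma\sigma$, where $\gamma=\tau c_0/2$.

Apply this to $q,\sigma+1,\sigma+2,\ldots$, which all lie in $U(M)$. The functions $D(\sigma+i,\cdot)$ converge uniformly on $|z|\leq R_1$ as $i\to\infty$, and their limit is within $Ce^{-\gamma\sigma}$ of $D(q,\cdot)$. By~\eqref{eq:smalldisc} the limit extends $D_\infty$. The last claim follows from $D(\sigma,z(\sigma))=0$ and $z(\sigma)\to z_*$.
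\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Primes denote the objects attached to $Z'$. We have $\lambda(k)=\lambda'(k)$ on the infinite set $\cK$. By~\eqref{eq:limits} it follows that $r=r'$, that $z(k)=z'(k)$ for $k\in\cK$, and that $z_*=z_*'$.

\emph{Step 1: a polynomial equation for $z(\sigma)$.}
Since $D_\infty(0)=1$, the zero $z_*$ of $D_\infty$ is isolated. Choose a closed disc $\Delta$ centred at $z_*$ that contains no other zero of $D_\infty$ and lies in $0<|z|<\min(R_1,R')$. Take $M$ large, with $M^2>\sigma_0'$. By Lemma~\ref{lem:limit} and Rouch\'e's theorem, for every $q\in U(M)$ the function $D(q,\cdot)$ has no zero on $\partial\Delta$, and it has as many zeros inside $\Delta$ as $D_\infty$ does. Let $W(q,z)$ be the monic polynomial in $z$ with these zeros. Their power sums are Cauchy integrals over $\partial\Delta$, so the coefficients of $W$ are holomorphic on $U(M)$.

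Factor $W$ into monic irreducible polynomials over the field of meromorphic functions on $U(M)$. The coefficients of each factor are symmetric functions of points of $\Delta$. So they are bounded, and hence holomorphic. For large real $\sigma$ we have $z(\sigma)\in\Delta$, and thus $W(\sigma,z(\sigma))=0$. Since $z(\sigma)$ is real-analytic, there is one irreducible factor $W_1$ with
\begin{align}\label{eq:W1}
W_1(\sigma,z(\sigma))=0\quad\text{for all large real }\sigma .
\end{align}

\emph{Step 2: substitution into $D'$.}
Define
\begin{align*}
Q(q,z)=\frac1{2\pi i}\oint_{\partial\Delta}D'(q,\zeta)\,
\frac{W_1(q,\zeta)-W_1(q,z)}{(\zeta-z)\,W_1(q,\zeta)}\,d\zeta .
\end{align*}
This is a polynomial in $z$ of degree less than $\deg W_1$, with coefficients holomorphic on $U(M)$. By Cauchy's formula it equals $D'(q,z)$ at every root $z$ of $W_1(q,\cdot)$. Hence the resultant of $W_1$ and $Q$ is
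\begin{align*}
G(q)=\prod_{z:\,W_1(q,z)=0}D'(q,z),
\end{align*}
with roots counted by multiplicity. It is holomorphic on $U(M)$. Lemma~\ref{lem:key}, applied to $Z'$, gives $\log|G(q)|\leq C|q|^{1/2}$. For large $k\in\cK$ one of the factors is $D'(k,z(k))=D'(k,z'(k))=0$. So $G\equiv0$ by Lemma~\ref{lem:carlson}(b).

Thus $W_1$ and $Q$ have a common factor. Since $W_1$ is irreducible and $Q$ has smaller degree, $Q=0$. By~\eqref{eq:W1},
\begin{align*}
D'(\sigma,z(\sigma))=0\quad\text{for all large real }\sigma .
\end{align*}

\emph{Step 3: identifying the zero.}
Fix a large $k\in\cK$. The point $z(k)=z'(k)$ is a simple zero of $D'(k,\cdot)$. By the implicit function theorem, $D'(\sigma,\cdot)$ has only one zero near it when $\sigma$ is near $k$. Hence $z(\sigma)=z'(\sigma)$, and so $\lambda(\sigma)=\lambda'(\sigma)$, for $\sigma$ near $k$. Both functions are real-analytic on $\mathbb R$, so they coincide. They determine all the rates, including $H_1$.
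\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

\begin{proof}[Proof of (a)]
Let $\Pi$ be the diagonal matrix of $\pi$. Reversibility means that $\tilde P=\Pi^{1/2}P\Pi^{-1/2}$ is symmetric. Put $B_{ab}=E_a^{1/2}\tilde PE_b^{1/2}$, so that $B_{ba}=B_{ab}^T$. The spectral radius is invariant under conjugation and under cyclic permutation of factors, so
\begin{align}\label{eq:B}
\rho(A_w)=\rho(B_{w_1w_2}B_{w_2w_3}\cdots B_{w_nw_1}).
\end{align}
Let $\|\cdot\|_2$ be the Euclidean operator norm. By~\eqref{eq:B}, $r\leq\max_{a,b}\|B_{ab}\|_2$. Equality holds because $\rho(A_aA_b)=\rho(B_{ab}B_{ab}^T)=\|B_{ab}\|_2^2$. (This step is known for families closed under transposition~\cite{PW08}.)

The matrix $B_{ab}^TB_{ab}=E_b^{1/2}\tilde PE_a\tilde PE_b^{1/2}$ vanishes outside the support of $E_b$. By regularity it is irreducible on that support. So the largest singular value of $B_{ab}$ is simple. Let $v_{ab}$ be its non-negative unit right singular vector. Then $B_{ab}v_{ab}=\|B_{ab}\|_2\,v_{ba}$.

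Call a triple $(a,b,a')$ \emph{good} if $\|B_{ab}B_{ba'}\|_2=r^2$. For a good triple both factors have norm $r$, and simplicity forces $v_{a'b}=v_{ab}$. Therefore
\begin{align*}
B_{ba'}\,v_{ba'}=r\,v_{ab}.
\end{align*}
Let $|w|=n\geq2$. If all cyclically consecutive triples of $w$ are good, this relation shows that $v_{w_nw_1}$ is an eigenvector of the product in~\eqref{eq:B}, with eigenvalue $r^n$. So $c(w)=0$. Otherwise some triple $(a,b,a')$ of $w$ is not good. After a cyclic permutation of the factors we get
\begin{align*}
\rho(A_w)\leq r^{n-2}\|B_{ab}B_{ba'}\|_2<r^n .
\end{align*}
There are finitely many triples, and finitely many words of length $1$. So the non-zero costs are bounded away from $0$.

In an optimal word, every cyclically adjacent pair $a,b$ has $\|B_{ab}\|_2=r$. If only one unordered pair has this property, the optimal words are the powers of $a$ (when $a=b$), or the powers of $ab$ and $ba$. So there is a dominant cycle.

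Finally, positive reversible models are parametrized by a positive symmetric matrix of edge weights and a positive emission matrix. On this connected parameter set the functions $\rho(A_aA_b)$ are real-analytic. They differ for different unordered pairs, as one sees by taking generic emission probabilities that do not depend on the state. So ties occur only on a null set.
\end{proof}

\begin{proof}[Proof of (b)]
The hypothesis says that $\log\Lambda(k)=O(k^{-\delta})$. Consider the directed graph on $\cZ^m$ in which a word of length $m+1$ is an edge from its prefix to its suffix. Let $\Gamma_m$ be the subgraph of those edges that begin some sequence $x$ with $\psi(x)\geq-\theta^m$. Then $\psi\geq-C\theta^m$ on every sequence that begins with an edge of $\Gamma_m$.

Closed walks correspond to periodic sequences. So the logarithm $h_m$ of the spectral radius of $\Gamma_m$ satisfies $h_m\leq\log\Lambda(k)+Ck\theta^m$ for every $k\geq1$. With $k=\lceil\theta^{-m/2}\rceil$ we get $h_m\leq Ce^{-\delta'm}$ for some $\delta'>0$.

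Let $V_m$ be the number of vertices of $\Gamma_m$ that lie on a cycle. By Lemma~\ref{lem:potential}(iii), each of them has cost at most $Cm\theta^m+C$, which is bounded in $m$. Hence $V_m\leq e^{C\sigma}t_m(\sigma)$ for every $\sigma>0$. Since $\Lambda(\sigma)\to1$, this gives $V_m\leq e^{o(m)}$.

Suppose that some vertex has two outgoing edges inside its strongly connected component. Then it carries two closed walks of length at most $V_m$ with different first edges. Concatenating them freely gives $h_m\geq(\log2)/V_m$. For large $m$ this contradicts the two bounds above.

Fix such an $m$. Every closed walk in $\Gamma_m$ is then a power of one of finitely many cycles. If $c(w)\leq\theta^m$, then $\psi\geq-\theta^m$ along the whole orbit of $www\ldots$, because $\psi\leq0$. So $w$ traces a closed walk in $\Gamma_m$, and $c(w)$ is an integer multiple of one of finitely many numbers. This gives the gap.
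\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}\label{sec:formula}

\begin{proof}
Let $\ell$ be the least period of the dominant cycle. Then $N_n=\ell$ if $\ell$ divides $n$, and $N_n=0$ otherwise. So $D_\infty(z)=1-z^\ell$, and $z_*=1$ is a simple zero. The polynomial $W$ in Step 1 of Section~\ref{sec:unique} therefore has degree one. Its root $z(q)$ is holomorphic on $U(M)$, with values in a small disc around $1$. Taking $M\geq2$, the function
\begin{align*}
f(q)=\frac{q\log r-\log z(q)}{1-q}
\end{align*}
is holomorphic and bounded on $U(M)$. It equals $H_q$ for large real $q$, and hence, by analyticity, for all real $q>M^2$.

The real-analytic function $H_q$ also has a bounded holomorphic extension to a rectangle $0<\re q<M^2+2$, $|\im q|<\eta$. The intersection of this rectangle with $U(M)$ is connected, so the two extensions agree on it. After decreasing $\eta$, we obtain a bounded holomorphic extension $f$ of $H_q$ to
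\begin{align*}
U(M)\cup\{\re q>0,\ |\im q|<\eta\}.
\end{align*}
If $j\geq\max(8M^2,3/\eta)$, then by Lemma~\ref{lem:carlson}(a) the map $\Phi_j$ sends the half-plane $\re\xi>0$ into this set. So
\begin{align*}
F(\xi)=\frac{f(\Phi_j(\xi))}{1+\xi}
\end{align*}
belongs to the Hardy space $H^2$ of that half-plane, and $F(\xi_\alpha)=H_\alpha/(1+\xi_\alpha)$ for all $\alpha>0$.

The reproducing kernel of $H^2$ at $\xi_k$ is a multiple of $1/(\xi+\xi_k)$. Consider
\begin{align*}
F_N(\xi)=\sum_{k=2}^NF(\xi_k)\,\frac{2\xi_k}{\xi+\xi_k}
\prod_{\substack{2\leq i\leq N\\ i\neq k}}\frac{(\xi-\xi_i)(\xi_k+\xi_i)}{(\xi+\xi_i)(\xi_k-\xi_i)} .
\end{align*}
By partial fractions, $F_N$ lies in the span of the kernels at $\xi_2,\ldots,\xi_N$. It agrees with $F$ at these points, so it is the orthogonal projection of $F$ onto that span. The points $\xi_k$ violate the Blaschke condition, so only the zero function is orthogonal to all the kernels. Thus $F_N\to F$ in $H^2$, and in particular at the point $\xi_\alpha$. This is~\eqref{eq:formula}.
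\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:finite}

\begin{proof}
There are finitely many choices for the sizes of the two models and for the positions of their zero probabilities. Regularity depends only on this choice, so we fix one for which both models are regular. The parameters of the pair $(Z,Z')$ then range over a product $\Omega$ of open simplices. This is an open convex semialgebraic subset of an affine space.

By~\eqref{eq:tensor}, $\lambda(k)$ is the spectral radius of $P^{\otimes k}\sum_aE_a^{\otimes k}$. Either this matrix is primitive, or each of its columns is zero or positive. In both cases $\lambda(k)$ is a simple eigenvalue. So $\lambda(k)-\lambda'(k)$ is a real-analytic semialgebraic function on $\Omega$, that is, a Nash function.

The ring of Nash functions on a connected open semialgebraic set is Noetherian, by a theorem of Efroymson and Risler~\cite[Section 8.7]{BCR98}. So the ideal generated by the functions $\lambda(k)-\lambda'(k)$, $k\geq2$, is generated by those with $k\leq N$, for some $N$. Wherever these vanish, all integer-order rates agree, and Theorem~\ref{thm:unique} applies. Take the largest $N$ over the finitely many choices.
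\end{proof}

\section{Conclusion}

For regular hidden Markov models with a gap, and in particular for regular reversible ones, the tensor formula of~\cite{BS17} determines the rates of all orders. The proof rests on a subexponential bound for the determinant in the complex order, which holds for every regular model. The following questions remain open.
\begin{itemize}
\item Does Theorem~\ref{thm:unique} hold when neither model has a gap? There are pairs of positive matrices without any optimal word~\cite{JP18}, and by Lemma~\ref{lem:limit} these have no gap.
\item Can regularity be weakened to irreducibility of the hidden chain?
\item Is there an effective upper bound on $N(d,s)$?
\item Does~\eqref{eq:formula} hold for every regular reversible model, including all those with several optimal cycles?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

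Each $A_a$ maps positive vectors to positive vectors and does not increase Hilbert's projective metric. A product of length $L$ maps them into the cone spanned by its positive columns, which has finite diameter. By Birkhoff's theorem~\cite[Chapter 3]{Sen06} such a product is a strict contraction. Therefore the limit
\begin{align*}
v(x)=\lim_{n\to\infty}\frac{A_{x_0}\cdots A_{x_{n-1}}\one}{\|A_{x_0}\cdots A_{x_{n-1}}\one\|}
\end{align*}
exists and lies in a compact set of positive vectors. Moreover there is $\theta\in(0,1)$ such that $v(x)$ and $v(x')$ differ by $O(\theta^m)$ when $x$ and $x'$ agree in their first $m$ symbols.

The function $\varphi(x)=\log\|A_{x_0}v(Tx)\|-\log r$ therefore has property (i). If $x$ starts with $w$ and $|w|=n$, then
\begin{align*}
A_w\,v(T^nx)=r^ne^{S_n\varphi(x)}\,v(x).
\end{align*}
For $x=www\ldots$ this exhibits a positive eigenvector of $A_w$, whose eigenvalue must be $\rho(A_w)$. This gives (ii). The same identity gives $S_n\varphi(x)=\log(r^{-n}\|A_w\|)+O(1)$ for every $x$ that starts with $w$. Together with (ii), this gives (iii).

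It remains to make the potential non-positive, which is done by the usual sub-action (see for example~\cite{CLT01}). By (iii), $S_n\varphi\leq C$ for all $n$. So
\begin{align*}
u(x)=\sup_wS_{|w|}\varphi(wx),
\end{align*}
where $w$ runs over all words including the empty one, is bounded. Summing a geometric series shows that $u$ has property (i). Restricting the supremum for $u(Tx)$ to words that end in $x_0$ gives $u(Tx)\geq u(x)+\varphi(x)$. Hence $\psi=\varphi+u-u\circ T$ is non-positive, and it inherits (i), (ii) and (iii). \qed

\section{The Binary Symmetric Model}\label{app:bsc}

Let $J$ be the $2\times2$ matrix that swaps the two states. Then $P=(1-p)I+pJ$ commutes with $J$. With $E=\operatorname{diag}(1-\epsilon,\epsilon)$, the matrices of the model are $PE$ and $J(PE)J$. Up to a final factor $J$, which does not change the norm, their products of length $n$ correspond bijectively to the products of length $n$ of $PE$ and $JPE$. After conjugation by $E^{1/2}$, we see that $\lambda$ is also the growth function of the positive symmetric matrices
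\begin{align*}
B_0=E^{1/2}PE^{1/2},\qquad B_1=E^{1/2}JPE^{1/2}.
\end{align*}

Let $p<\frac12$ and $\epsilon\neq\frac12$, and let $v$ be the unit Perron vector of $B_1$. The vector $E^{1/2}v$ is not a multiple of $\one$. Otherwise $v$ would be proportional to $E^{-1/2}\one$ and $B_1v$ to $E^{1/2}\one$, which forces $\epsilon=\frac12$. Since $B_0-B_1=(1-2p)E^{1/2}(I-J)E^{1/2}$, we get
\begin{align*}
\|B_0\|_2\geq v^TB_0v>v^TB_1v=\|B_1\|_2 .
\end{align*}
So for this family $r=\|B_0\|_2$, and every word that contains the letter $1$ has cost at least $\log(\|B_0\|_2/\|B_1\|_2)$. Thus the letter $0$ is a dominant cycle. For $p>\frac12$ the two matrices exchange roles.

The proof of Theorem~\ref{thm:formula} uses only that $\lambda$ is the growth function of an admissible family with a dominant cycle, and that $\lambda(1)=1$. So~\eqref{eq:formula} holds for the binary symmetric model whenever $0<p,\epsilon<1$ and $p,\epsilon\neq\frac12$.

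\end{document}
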